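# The Optimal Approximation Factor for Online Max-Margin Risk Minimization with Black-Box Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgradient methods for maximum margin structured prediction tolerate approximate inference, but known bounds pass the entire inference error on to the risk. We determine how much of this cost is unavoidable, for bounded Lipschitz risks on a compact convex subset of $\mathbb R^d$ and black-box inference. If the learner sees only $\gamma$-subgradients, the factor $1/(1-\gamma)$ and an additive $\sqrt T$ are both necessary for $d\ge2$. If it sees $\eta$-approximate labels, the optimal factor is $(1+d/\eta)/(d+1)$ rather than $1/\eta$, and an additive error $\epsilon$ costs exactly $\epsilon d/(d+1)$ per round. When the permitted error is bounded away from zero, the remaining worst-case regret lies between orders $\log T$ and $\log^2T$ if the horizon is known. If the horizon is unknown, it is of order $T^{1/3}$ up to logarithms. The learners attaining these rates are inefficient. For additive errors guaranteed on a neighborhood of the domain, a polynomial time subgradient method comes arbitrarily close to $\epsilon(d+1)/(d+2)$ per round.

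## 1 Introduction

Maximum margin structured learning calls an inference algorithm in its inner loop, and for many models that algorithm is approximate. (Ratliff et al., 2007) gave two robustness results for this situation. An $\eta$-approximate max yields a $\gamma$-subgradient in the sense of (Shmoys & Swamy, 2004), with $\gamma=1-\eta$. Following $\gamma$-subgradients online costs a factor $1/(1-\gamma)$ and an additive $O(\sqrt{T\log T})$.

Other work has the same form. Subgradient and bundle methods with an $\epsilon$-accurate oracle reach $\epsilon$-optimal points (Kiwiel, 2006; Nedić & Bertsekas, 2010; de Oliveira et al., 2014). An $\alpha$-approximate best response oracle gives $\alpha$-optimal strategies (Hellerstein et al., 2019). Related bounds hold for cutting plane training (Finley & Joachims, 2008) and general first-order methods (Kerger et al., 2024). In every such worst-case guarantee we know of, at least the full error of the oracle reaches the solution.

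We show that the $\gamma$-subgradient bound is optimal in its own model, apart from its logarithm, however many queries are allowed (Theorem 3.1). But reducing a label to a $\gamma$-subgradient loses information, because a label also has a score. Using scores, a learner can remove a fraction $1/(d+1)$ of the inference error, and no more (Theorems 3.2 and 4.1). In high dimension the classical factor is therefore nearly optimal.

The additive term changes more sharply. If the permitted error is bounded away from zero, the $\sqrt T$ term disappears, even at the optimal factor. It is replaced by a polylogarithmic term for a known horizon and by roughly $T^{1/3}$ for an unknown one. In prediction with expert advice, by comparison, an unknown horizon costs only a constant factor (Harvey et al., 2020). These upper bounds use $O(T^d)$ oracle calls per round. For additive errors, Theorem 5.1 removes almost a fraction $1/(d+2)$ in polynomial time.

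The constant $d/(d+1)$ is that of the Minkowski–Radon theorem on the asymmetry of convex bodies (Grünbaum, 1963). Our main lemmas are functional analogues of its stability near the simplex (Schneider, 2009). We combine them with a minimax argument in the style of (Blackwell, 1956). Corrections that grow near a deadline are familiar from dynamic pricing (Jasin, 2014). The efficient method adapts the barycentric spanners of (Awerbuch & Kleinberg, 2008).

## 2 Maximum margin learning with approximate inference

Let $\mathcal W\subset\mathbb R^d$ be compact and convex with diameter $D$. In round $t$ the learner commits to $w_t\in\mathcal W$ and pays the structured risk $r_t(w_t)$, where
$$r_t(w)=\max_{y\in\mathcal Y_t}\ell_y(w),\qquad \ell_y(w)=\mathcal L_t(y)+w^T\big(f_t(y)-f_t(y_t)\big).$$
We identify a label with its affine function $\ell_y$. The correct label is the zero function, and any affine function that is positive at the origin can serve as an incorrect label. We assume that labels are $G$-Lipschitz and that $0\le r_-\le r_t\le r_+$ on $\mathcal W$. The learner accesses $r_t$ only through an oracle, after committing to $w_t$.

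**Definition 2.1: $(\eta,\epsilon)$-max.** *Let $0<\eta\le1$ and $\epsilon\ge0$. Given $w$, an $(\eta,\epsilon)$-max oracle returns a label $\ell$ with $\ell(w)\ge\eta r_t(w)-\epsilon$.*

The case $\epsilon=0$ is the $\eta$-max of (Ratliff et al., 2007), applied to margin violations. An $\eta$-max applied instead to loss-augmented scores in $[0,S]$ is a $(1,(1-\eta)S)$-max. Throughout,
$$n=d+1,\qquad a=1/\eta,\qquad\gamma=1-\eta,\qquad e(v)=(a-1)v+a\epsilon .$$
An answer of value $v$ places the risk between $v$ and $v+e(v)=a(v+\epsilon)$.

**Definition 2.2: $\kappa$-regret.** *For $u\in\mathcal W$, let*
$$R_T^\kappa(u)=\sum_{t=1}^T\big[r_t(w_t)-r_t(u)-\kappa\, e(r_t(u))\big].$$
*A learner guarantees $\kappa$-regret $R$ at time $T$ if $E\,R_T^\kappa(u)\le R$ for every $u$ and every fixed sequence of examples and oracles.*

Thus $\kappa$ is the fraction of the inference error that the learner is allowed to pay. Projected gradient descent on the returned labels (Zinkevich, 2003) has $1$-regret $O(\sqrt T)$. We write $\kappa^*=d/n$. For $\epsilon=0$, this corresponds to the factor $(1+d/\eta)/(d+1)$.

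All our results concern the risk. Upper bounds carry over to the prediction loss of the exact maximizer under $w_t$, which the risk dominates. We claim no lower bound for prediction loss. Constants $c,C>0$ and those in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d,\eta,\epsilon,G,D,r_\pm$, which the learner knows.

## 3 Lower bounds

Both constructions hide an index $i$ that is the same in every round and does not affect the oracle's answers. All risks are affine on $\mathcal W$. We may therefore replace a randomized learner by its mean play, which is determined by the earlier oracles. Sequences built from mean plays do not depend on the learner's coins.

### 3.1 Limits of approximate subgradients

A vector $g$ is a $\gamma$-subgradient of $r$ at $w$ if $r(w')\ge(1-\gamma)r(w)+g^T(w'-w)$ for all $w'\in\mathcal W$.

**Theorem 3.1: The $\gamma$-subgradient bound is tight.** *Let $0<\gamma<1$, and let $\mathcal W$ be an equilateral triangle inscribed in the unit circle. Suppose the learner observes only $\gamma$-subgradients, at any number of points of $\mathcal W$. There are affine risks, bounded between positive constants, and a point $u\in\mathcal W$ with*
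$$E\sum_{t=1}^Tr_t(w_t)\ge\frac1{1-\gamma}\sum_{t=1}^Tr_t(u)+c\sqrt T .$$

*Proof.* Let $u_1,u_2,u_3$ be the vertices and $\eta=1-\gamma$. For small $o,g\in\mathbb R^2$, put $p_i=u_i-o$ and let the symmetric matrix $J$ solve
$$p_i^TJp_i=\gamma(\eta+g^Tp_i),\qquad i=1,2,3.$$
The matrices $u_iu_i^T$ are linearly independent. So near $o=g=0$ the solution is unique and continuous, and at that point it is $\gamma\eta I$. With $x=w-o$, define
$$r^i(w)=1+(g-Jp_i)^Tx/\eta ,$$
and let the oracle answer $g+Jx$ at $w$.

The $\gamma$-subgradient inequality is affine in $w'$, so it suffices to check it at $w'=u_j$. There its left side minus its right side equals
$$\frac{(p_j-p_i)^TJp_j}{\eta}+x^TJ(x+p_i-p_j)\ \ge\ \frac{(p_j-p_i)^TJp_j}{\eta}-\frac{(p_i-p_j)^TJ(p_i-p_j)}4 .$$
The last expression is zero for $j=i$. For $j\ne i$ and $o=g=0$, it equals $\gamma(3/2-3\eta/4)>0$. Also $r^i\ge\eta$ on $\mathcal W$ when $o=g=0$. Hence for some $\varrho\in(0,1]$, the oracle is valid and $r^i\ge\eta/2$ whenever $\|o\|,\|g\|\le\varrho$. Substitution gives
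$$\eta r^i(w)-r^i(u_i)=g^T(w-u_i)-p_i^TJ(w-o).\tag{1}$$

Let $w$ be the mean play. There are two kinds of rounds.

- If $\|w\|\le\varrho$, take $o=w$. As in (Abernethy et al., 2008), take $g$ of norm $\varrho$ with $g^Tw\ge0$, orthogonal to the sum $S$ of the vectors $g$ from earlier rounds of this kind.
- Otherwise take $o=0$ and $g=\varrho w$.

The average of (1) over $i$ is nonnegative in rounds of the first kind and at least $\varrho^3$ in rounds of the second. If there are $k$ rounds of the second kind, some $i$ thus has total at least $\varrho^3k$. Also, some $i$ has $-S^Tu_i\ge\|S\|/2$ at the end, and its total is at least $\varrho\sqrt{T-k}/2-O(k)$. The larger of these two bounds is $\Omega(\sqrt T)$. □

### 3.2 Limits of approximate inference

**Theorem 3.2: Lower bounds for $(\eta,\epsilon)$-max.** *Let $d\ge1$ and $(\eta,\epsilon)\ne(1,0)$. There are a simplex $\mathcal W$ and constants $G$, $r_+$ and $r_->0$ for which the following hold for large $T$, even with unlimited queries anywhere in $\mathbb R^d$.*

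1. *For $\kappa<\kappa^*$, every guarantee on the $\kappa$-regret at time $T$ is $\Omega((\kappa^*-\kappa)T)$.*
2. *Every guarantee on the $\kappa^*$-regret at time $T$ is $\Omega(\log T)$.*
3. *Every guarantee on the $\kappa^*$-regret that holds at all times $t\le T$ is $\Omega(T^{1/3})$.*

*Proof.* Let $\mathcal W$ be a regular simplex centered at the origin, with vertices $u_1,\dots,u_n$. A round is specified by values $v_j=v_0+x_j$, where $v_0=1+\epsilon$ and $|x_j|\le1/2$. Define affine functions by
$$\ell_0(u_j)=v_j,\qquad \ell_i(u_j)=v_j+e(v_j)\mathbf 1\{j\ne i\}.$$
The visible labels are $0$, $\ell_0$ and $\eta\ell_j-\epsilon$ for $j=1,\dots,n$. There is one further label, $\ell_i$. All nonzero labels are positive at the origin. Returning the best visible label is an $(\eta,\epsilon)$-max on $\mathbb R^d$, and on $\mathcal W$ the risk equals $\ell_i$.

Write the barycentric coordinates of the mean play as $\lambda_j=1/n+z_j$. Draw a fresh uniform sign $\sigma$, let $\nu=(1,-1,0,\dots,0)$, and set
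$$\zeta=\frac{z+\sigma\nu}8,\qquad x_j=\frac{\zeta_j}{a(1+\gamma z_j)},\qquad\pi_j=\frac{1/n+z_j}{1+\gamma z_j}.$$
Since $1+\gamma z_j\in[1/2,2]$, we have $|x_j|\le1/2$. This round contributes
$$a(\lambda^Tx-x_i)-z_ie(v_i)=\pi^T\zeta-\big(\zeta_i+e(v_0)z_i\big)\tag{2}$$
to the $\kappa^*$-regret against $u_i$. As a function of $z_j$, the quantity $\pi_j$ has derivative in $[1/8,4]$. Since $\sum_jz_j=0$, it follows that $\pi^Tz\ge\|z\|^2/8$ and $|\pi^T\nu|\le8\|z\|$.

Now index these vectors by time. With $b=1/8+e(v_0)$, define
$$Q_t=\sum_{k\le t}\|z_k\|^2,\qquad M_t=\sum_{k\le t}\frac{\sigma_k\pi_k^T\nu}8,\qquad Y_t=\sum_{k\le t}\Big(\frac{\sigma_k}8+bz_{k,1}\Big).$$
The process $M_t$ is a martingale with $EM_t^2\le EQ_t$. The parenthesized terms on the right of (2) sum to zero over $i$, and for $i=1$ they accumulate to $Y_t$. Choosing the worst $i$, a guarantee $R$ at time $t$ implies
$$Q_t/64+M_t+|Y_t|/d\le R$$
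for every sign sequence. Consequently
$$R\ge0,\qquad EQ_t\le64R,\qquad (EY_t^2)^{1/2}=O(R+1).\tag{3}$$

*Part 1.* Lowering $\kappa^*$ to $\kappa$ adds at least $(\kappa^*-\kappa)e(1/2)$ per round. The claim follows from $R\ge0$.

*Part 2.* Let $N_t=\sum_{k\le t}\sigma_k/(T-k+1)$ and $H_T=\sum_{k\le T}1/k$. Then $EN_T^2\le2$ and $EN_{t-1}^2\le1/(T-t+1)$. Since $z_t$ depends only on earlier signs, Cauchy–Schwarz gives
$$O(R+1)\ge E[N_TY_T]=\frac{H_T}8+b\sum_tE[z_{t,1}N_{t-1}]\ge\frac{H_T}8-8b\sqrt{RH_T}.$$
Hence $R=\Omega(\log T)$.

*Part 3.* Here (3) holds for all $t\le T$. Split time into blocks of length $m=\lceil C(R+1)^2\rceil$. On a full block $I$, the triangle inequality in $L^2$ gives
$$\sqrt m/8\le O(R+1)+b\Big(m\,E\sum_{t\in I}\|z_t\|^2\Big)^{1/2}.$$
For large $C$, each full block therefore contributes at least $(16b)^{-2}$ to $EQ_T$. So $\lfloor T/m\rfloor=O(R)$, and $T=O((R+1)^3)$. □

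## 4 Regret bounds in the online setting

**Theorem 4.1: Regret at the optimal factor.** *For every $\mathcal W$, there are deterministic learners making $O(T^d)$ calls per round to an $(\eta,\epsilon)$-max, at points of $\mathcal W$, with the following guarantees for $T\ge2$.*

1. *If $T$ is known, the $\kappa^*$-regret at time $T$ is $O(\sqrt{T\log T})$.*
2. *If $T$ is known and $e(r_-)>0$, it is $O(\log^2T)$.*
3. *If $e(r_-)>0$, a single learner has $\kappa^*$-regret $O(T^{1/3}\log^{2/3}T)$ for all $T$.*

The condition $e(r_-)>0$ holds whenever $\epsilon>0$. It also holds when $\eta<1$ and the risks are bounded away from zero.

The proof rests on a rigidity property. A round can force the full fraction $\kappa^*$ only if it resembles the simplex of Theorem 3.2. In such a round, a move of length $\rho$ transfers order $\rho$ of regret between the vertices, while raising their average regret by only $O(\rho^2)$. Fluctuations can therefore be cancelled cheaply.

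### 4.1 Reduction to a finite game

Let $U\subset\mathcal W$ be a $(1/T)$-net of size $O(T^d)$. Let $\mathcal F$ be the compact convex set of convex $G$-Lipschitz functions $\mathcal W\to[r_-,r_+]$. A *profile* is a family $h=(h_u)_{u\in U}$ in $\mathcal F$ such that, with $v_u=h_u(u)$,
$$h_{u'}(u)\le v_u+e(v_u)\qquad\text{for all }u,u'\in U.\tag{4}$$
Its payoffs are $F_u(w;h)=h_u(w)-v_u-\kappa^*e(v_u)$. Profiles form a convex set. The payoffs are affine in $h$, convex and $G$-Lipschitz in $w$, and bounded in absolute value by a constant $H\ge1$.

After playing $w_t$, the learner queries every point of $U$. For each $u$, it picks a function $h^t_u\in\mathcal F$ that maximizes $F_u(w_t)$ among those consistent with the returned values. Consistency implies (4), and $r_t$ is itself consistent. So for $t\le T$,
$$\max_{u\in\mathcal W}R_t^{\kappa^*}(u)\le\max_{u\in U}X_u(t)+O(1),\qquad X_u(t)=\sum_{k\le t}F_u(w_k;h^k).$$
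It remains to bound $X_u(t)$ against arbitrary profiles.

### 4.2 The geometry of one round

Fix a profile. The *slack* of a nonempty set $B\subseteq U$ is
$$s(B)=-\min_{w\in\mathcal W}\max_{u\in B}F_u(w).$$
When $e(r_-)>0$, put $\Delta=e(r_-)/(2G)$. An $n$-tuple of points is *separated* if its pairwise distances are at least $\Delta$. Given points $u_j$, we abbreviate $h_j=h_{u_j}$, $v_j=v_{u_j}$ and $e_j=e(v_j)$.

**Lemma 4.2: Nearly tight rounds are simplices.** *The slack $s=s(B)$ is nonnegative. If $e(r_-)>0$, there is a constant $s_0>0$ such that, whenever $s\le s_0$, the set $B$ contains a separated, affinely independent tuple $u_1,\dots,u_n$ with these properties:*

*(i) its barycentric coordinates $\beta_j(w)$ are $(1/\Delta)$-Lipschitz;*

*(ii) $|v_i-v_j|=O(\sqrt s)$;*

*(iii) $h_i\ge L_i-O(s)$ on $\mathcal W$, where $L_i=a(V+\epsilon)-\beta_ie_i$ and $V=\sum_j\beta_jv_j$.*

*Proof.* The convex sets $\{w\in\mathcal W:F_u(w)<-s\}$, $u\in B$, have empty intersection. By Helly's theorem, so do at most $n$ of them. The minimax theorem gives points $u_1,\dots,u_n\in B$, possibly repeated, and a probability vector $q$ such that
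$$\sum_iq_ih_i(w)\ge K-s\quad\text{on }\mathcal W.\tag{5}$$
Here $K=\bar v+\kappa^*\bar e$, with $\bar v=\sum_iq_iv_i$ and $\bar e=e(\bar v)$.

By (4), the left side of (5) at $u_j$ is at most $A_j=v_j+(1-q_j)e_j$. With $k_j=a-(a-1)q_j\in[1,a]$, this gives
$$-s\le A_j-K=k_j(v_j-\bar v)-\bar e(q_j-1/n).\tag{6}$$
The function $x/(a-(a-1)x)$ has derivative at least $1/a$ on $[0,1]$. Therefore
$$-s\sum_j\frac{q_j}{k_j}\le\sum_j\frac{q_j}{k_j}(A_j-K)=-\bar e\sum_j\frac{q_j}{k_j}\Big(q_j-\frac1n\Big)\le-\frac{\bar e}a\sum_j\Big(q_j-\frac1n\Big)^2.\tag{7}$$
In particular $s\ge0$.

Suppose now that $e(r_-)>0$ and $s$ is small. By (7), $q_j=1/n+O(\sqrt s)\ge1/(2n)$. Each $A_j-K$ is at least $-s$, and their weighted sum in (7) is nonpositive. So $|A_j-K|=O(s)$, and (6) gives (ii).

For the moment, regard $L_i$ as a function of a probability vector $\beta$, and put $x(\beta)=\sum_j\beta_ju_j$. Convexity and (4) give $h_i(x(\beta))\le L_i(\beta)$. On the other hand,
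$$\sum_iq_iL_i(\beta)=\sum_j\beta_jA_j\le K+O(s).$$
Comparing with (5), we obtain
$$0\le L_i(\beta)-h_i(x(\beta))\le O(s).\tag{8}$$

By (8), (ii) and the Lipschitz bound on each $h_i$,
$$e(r_-)\|\beta-\beta'\|_\infty\le G\|x(\beta)-x(\beta')\|+O(\sqrt s).$$
Take $\beta'$ uniform and $\|\beta-\beta'\|_\infty=1/n$. For small $s_0$, scaling shows that $\|\sum_jz_ju_j\|\ge\Delta\|z\|_\infty$ whenever $\sum_jz_j=0$. This proves separation, affine independence and (i).

By (i), the simplex contains a ball of constant radius about its centroid $o$. So for a constant $\theta>0$, the point $w'=o+\theta(w-o)$ lies in the simplex for all $w\in\mathcal W$. The function $L_i-h_i$ is concave and nonnegative at $o$. Hence $\theta(L_i-h_i)(w)\le(L_i-h_i)(w')=O(s)$, which is (iii). □

For an $n$-tuple $\tau$ from $U$, let $\bar\tau$ be its centroid and let $Z_\tau=\frac1n\sum_{u\in\tau}F_u$.

**Lemma 4.3: Quadratic cost of moving.** *Suppose $e(r_-)>0$. Let $w_0$ attain the slack $s=s(U)$. For every separated $\tau$ and every $w\in\mathcal W$,*
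$$Z_\tau(w)\le-c\|\bar\tau-w_0\|^2+C\big(s+\|w-w_0\|^2\big).\tag{9}$$
*Moreover, if $s$ is below a suitable constant, then $\mathcal W$ contains a ball of constant radius about $w_0$.*

*Proof.* By boundedness, we may assume that $s$ and $\|w-w_0\|$ are below small constants. Take the simplex of Lemma 4.2 for $B=U$. Its barycentric coordinates are bounded on $\mathcal W$ by (i). From $F_{u_i}(w_0)\le0$ and (iii),
$$a(V(w_0)-v_i)+e_i\big(1/n-\beta_i(w_0)\big)\le O(s).$$
Thus every $\beta_i(w_0)\ge1/n-O(\sqrt s)$, so $w_0$ is within $O(\sqrt s)$ of the centroid $o$. This proves the last claim.

Write $\lambda_j=\beta_j(w)=1/n+z_j$ and $\xi=\sqrt s+\|z\|_\infty$. Then $\xi^2=O(s+\|w-w_0\|^2)$, and we may assume $\|z\|_\infty\le1/(2n)$.

*A bound for one comparator.* Fix $u\in U$, and let $\beta=\beta(u)$ and $p=a(V(u)-v_u)$. By (iii) and (4),
$$p\le\min_j\beta_je_j+O(s).$$
Let $\mu=\min_{j:\beta_j>0}\lambda_j/\beta_j\in(0,1]$. Then $w=\mu u+\sum_j(\lambda_j-\mu\beta_j)u_j$ is a convex combination. Convexity of $h_u$ and (4) give
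$$h_u(w)-v_u\le a(V(w)-V(u))+(1-\mu)(e(v_u)+p).$$
We have $e(v_u)=e(V(u))-\gamma p$ and $1-\gamma/n-\eta\mu\ge0$. It follows that
$$F_u(w)\le a(V(w)-V(u))+\Big(\frac1n-\mu\Big)e(V(u))+\Big(1-\frac\gamma n-\eta\mu\Big)\min_j\beta_je_j+O(s).\tag{10}$$

*The leading term.* Put $b=\max_j\beta_j$, $\mu_0=1/(nb)$ and $\zeta=(1-b)/d-\min_j\beta_j\ge0$. Define
$$\Psi(\beta)=\frac1n-\mu_0+\Big(1-\frac\gamma n-\eta\mu_0\Big)\min_j\beta_j .$$
Substitution gives
$$\Psi(\beta)=-\Big(1+\frac\eta d\Big)\frac{(b-1)^2}{nb}-\Big(\frac dn+\frac{\eta(b-1)}{nb}\Big)\zeta.\tag{11}$$
The bracket multiplying $\zeta$ is nonnegative because $b\ge1/n$. So $\Psi<0$ unless $b=1$ and $\zeta=0$, that is, unless $u$ is a vertex.

Let $\omega=\min_i\|\beta-\beta(u_i)\|_\infty$. Call $u$ *near* the minimizing vertex if $\omega<\min\{1/4,\Delta/(4nD)\}$, and *far* otherwise.

*Far points.* Since $\mu=\mu_0+O(\xi)$, inequality (10) and (ii) give $F_u(w)\le e_1\Psi(\beta)+O(\xi)$. By compactness, $\Psi\le-c$ for far points. Every $u'\in U$ also satisfies $F_{u'}(w)\le G\|w-w_0\|$. So if $\tau$ contains a far point and our smallness constants are small enough, then $Z_\tau(w)$ is below a negative constant. This implies (9).

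*Near points.* If $u$ is near $u_i$, then $b=\beta_i$ and $\mu=\mu_0+z_i/b$. Both $1/n-\mu_0$ and $\min_j\beta_j$ are $O(\omega)$, and $V(u)=v_i+O(\xi\omega)$. So (10) gives
$$F_u(w)\le a(V(w)-v_i)-e_1z_i+e_1\Psi(\beta)+O(\xi\omega+\xi^2).$$
The numbers $\beta_j-(1-b)/d$, for $j\ne i$, are at least $-\zeta$ and sum to zero. Hence $\omega\le|b-1|+d\zeta$, and (11) gives $\Psi\le-c\omega^2$. Absorbing the cross term,
$$F_u(w)\le a(V(w)-v_i)-e_1z_i-c\|u-u_i\|^2+O(\xi^2).\tag{12}$$

If all points of $\tau$ are near, separation puts exactly one near each vertex. Average (12) over these points. The $z_i$ sum to zero, and the average of $V(w)-v_i$ is $\sum_jz_j(v_j-v_1)=O(\xi^2)$. Thus $Z_\tau(w)\le-c\|\bar\tau-o\|^2+O(\xi^2)$. Since $\|o-w_0\|^2=O(s)$, this gives (9). □

### 4.3 Transferring regret between comparators

**Lemma 4.4: Steering.** *Suppose $e(r_-)>0$. There are constants $\theta_0,\theta_1,C_1>0$ with the following property. Let $h$ be a finitely supported random profile, let $B\subseteq U$ contain no separated tuple, and let $0<\rho\le1$. Then some $w\in\mathcal W$ satisfies*
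$$E\exp\big(\theta_0(Z_\tau(w;h)-C_1\rho^2)\big)\le1\quad\text{for all separated }\tau,\tag{13}$$
$$E\exp\big(\theta_1\rho\,(F_u(w;h)+\theta_1\rho)\big)\le1\quad\text{for all }u\in B.\tag{14}$$

*Proof.* Payoffs written without $h$ refer to the mean profile. Let $w_0$ attain its slack $s=s(U)$. By Lemma 4.2, some $w_B\in\mathcal W$ has $F_u(w_B)\le-s_0$ for all $u\in B$. Take $w=w_0+\rho(w_B-w_0)$.

For $u\in B$, convexity gives $F_u(w)\le-\rho s_0$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, inequality (14) holds once $\theta_1H\le1$ and $\theta_1(1+H^2)\le s_0$.

Fix a separated $\tau$ and put $\nu=-Z_\tau(w_0)\ge s$. Applying (9) at $w_0$ gives $\|\bar\tau-w_0\|^2=O(\nu)$.

*The mean.* Let $\theta$ be a small constant. If $\rho\le\theta$, apply (9) at $w_0+(\rho/\theta)(w_B-w_0)$ and use convexity:
$$Z_\tau(w)\le-(1-\theta)\nu+\theta C\big(\nu+\rho^2D^2/\theta^2\big)\le-\nu/2+O(\rho^2).$$
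If $\rho>\theta$, the final bound holds by boundedness.

*The second moment.* For every profile, convexity and (4) give
$$\frac1n\sum_{u\in\tau}h_u(\bar\tau)\le\frac1{n^2}\sum_{u,u'\in\tau}h_u(u')\le\frac1n\sum_{u\in\tau}\big(v_u+\kappa^*e(v_u)\big).$$
So the random variable $Y=-Z_\tau(\bar\tau;h)$ lies in $[0,H]$.

If $\nu$ is below a suitable constant, then $2w_0-\bar\tau\in\mathcal W$ by Lemma 4.3. Convexity and (9) then give
$$EY\le2\nu+Z_\tau(2w_0-\bar\tau)\le O(\nu).$$
For larger $\nu$, the bound $EY=O(\nu)$ is immediate. Since $|Z_\tau(w;h)|\le Y+G\|w-\bar\tau\|$, we get $EZ_\tau(w;h)^2=O(\nu+\rho^2)$.

For a small constant $\theta_0$, the two moment bounds yield
$$E\exp(\theta_0Z_\tau(w;h))\le1-\theta_0\nu/2+O(\theta_0^2\nu+\theta_0\rho^2)\le1+\theta_0C_1\rho^2 .$$
This implies (13). □

### 4.4 The algorithm and its regret

Fix steering strengths $\rho_1,\dots,\rho_T\in(0,1]$. The learner keeps one weight for each separated tuple and one for each pair $(u,k)\in U\times\{1,\dots,T\}$. Let $\Lambda=O(\log T)$ be the logarithm of the number of weights, and set
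$$\Theta=\Lambda/\theta_0+C_1\sum_{t\le T}\rho_t^2 .$$

**Algorithm 1** Steered learner

1. Set all weights to $1$. Repeat steps 2–5 for $t=1,\dots,T$.
2. Let $B_t=\{u:X_u(t-1)>\Theta\}$.
3. Define the update at $(w,h)$ as follows, with $\rho=\rho_t$. Multiply the weight of each $\tau$ by the exponential in (13). Multiply the weight of each $(u,k)$ with $u\in B_t$ and $k\le t$ by the exponential in (14).
4. Play a point $w_t$ at which no profile's update increases the total weight.
5. Query the oracle on $U$, form $h^t$, and update at $(w_t,h^t)$.

*Proof of Theorem 4.1.* We first show that step 4 is possible when $e(r_-)>0$. By induction, every weight is at most $\exp(\Lambda)$. So the average of $X_u(t-1)$ over any separated tuple is at most $\Theta$, and $B_t$ contains no separated tuple.

The updated total weight is convex and continuous in $w$. If step 4 were impossible, compactness would give finitely many profiles that together exclude every $w$. By the minimax theorem, some mixture of them would increase the expected total at every $w$. This contradicts Lemma 4.4.

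Now let $I$ be an interval of rounds throughout which $u\in B_t$ and $\rho_t=\rho$. The bound on the weight of $(u,\min I)$ gives
$$\sum_{t\in I}F_u(w_t;h^t)\le\frac\Lambda{\theta_1\rho}-\theta_1\rho|I|.\tag{15}$$
After any round with $u\notin B_t$, we have $X_u(t)\le\Theta+H$.

*Part 3.* Use $\rho_t=\rho=(\ln T/T)^{1/3}$. Apply (15) to the rounds since $u$ was last outside $B_t$. For every $t\le T$,
$$X_u(t)\le\Theta+H+\Lambda/(\theta_1\rho)=O(T^{1/3}\log^{2/3}T).$$
Because this holds at all intermediate times, restarting with doubled horizons preserves the rate.

*Part 2.* Divide the rounds, counting back from $T$, into blocks of nominal lengths $1,2,4,\dots$. The earliest block may be truncated. In the block of nominal length $m$, use
$$\rho=\min\{1,\,2\sqrt{\Lambda/m}/\theta_1\}.$$
Each block contributes $O(\Lambda)$ to $\sum_t\rho_t^2$, so $\Theta=O(\log^2T)$.

We claim that $X_u\le\Theta+H+\sqrt{\Lambda m}/2$ at the end of each block with $\rho<1$. If $u\notin B_t$ in some round of the block, as happens in round 1, this follows from (15). Otherwise the block has full length. The claim for the preceding block and (15) then give
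$$X_u-\Theta-H\le\sqrt{2\Lambda m}/2+\sqrt{\Lambda m}/2-2\sqrt{\Lambda m}<0 .$$
The last block with $\rho<1$ has $m=O(\Lambda)$, and the blocks with $\rho=1$ contain $O(\Lambda)$ rounds in total. Hence $X_u(T)\le\Theta+O(\Lambda)$.

*Part 1.* Use instead the weights $\exp(\theta X_u(t)-\theta^2H^2t)$, with $\theta=\sqrt{\ln T/T}/H$. Against any mixture of profiles, the bound $s(U)\ge0$ gives a point where all expected payoffs are nonpositive. At that point no weight increases in expectation. The same minimax argument keeps the total weight at most $|U|$, so $X_u(T)\le\ln|U|/\theta+\theta H^2T$. □

## 5 Optimization via the subgradient method

For additive errors, most of the improvement is available to the ordinary subgradient method. Only the subgradient calculation changes. We count arithmetic operations over the reals, and $\tilde O$ hides only logarithmic factors in the parameters.

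**Theorem 5.1: Subgradients more accurate than the oracle.** *Let $\epsilon>0$ and $0<\delta<1/2$. Suppose a $(1,\epsilon)$-max for a risk $r$ is available on the ball of radius $D$ about $w$. With $\tilde O(d^2/\delta)$ calls, and $\mathrm{poly}(d)$ operations per call, one can compute $g$ with $\|g\|\le G+\epsilon/D$ and*
$$r(u)\ge r(w)+g^T(u-w)-\Big(1-\frac{1-2\delta}{d+2}\Big)\epsilon\qquad\text{whenever }\|u-w\|\le D.$$

*Proof.* Translate $w$ to $0$. Put $N=d+2$, $t^*=N^2/\epsilon$ and $\vartheta=\delta/t^*$. Consider the convex cone
$$\mathcal C=\{(g,b,t)\in\mathbb R^N:\ t\ge0,\ \ b+g^Tu\le t\,r(u)\text{ for all }\|u\|\le D\}.$$
It contains two kinds of *atoms*: labels $(\nabla\ell,\ell(0),1)$, and walls $(g,-1,0)$ with $\|g\|\le1/D$. Let $\ell^*$ be an optimal label at $0$, and let $p^*=(\nabla\ell^*,r(0)-\epsilon,1)$. The algorithm does not know $p^*$.

*A test.* Suppose the functional $\phi(g,b,t)=x^Tg+yb+zt$ is positive at $p^*$. At most one call finds an atom on which $\phi$ is positive:

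- If $\|x\|>Dy$, take the wall maximizing $x^Tg$.
- If $\|x\|\le Dy$ and $y>0$, query $x/y$. The returned label has value $y\ell(x/y)+z\ge\phi(p^*)$.
- Otherwise $x=0$ and $y=0$, and any label works.

*A spanner at level $Y$.* Define the mass $m_Y(g,b,t)=Yt-b$. Let $b_0$ be the value of the label returned at $0$, and consider $Y\in[b_0,b_0+2\epsilon]$. The following routine stops early, and returns the label, if it ever meets a label of mass at most $\vartheta$.

Keep a basis $p_1,\dots,p_N$ of atoms rescaled to mass $1$. Start with the label returned at $0$, the wall with $g=0$, and the $d$ walls whose slopes are coordinate vectors divided by $D$. Let $\beta_i$ be the coordinate functionals of the basis. Run the test on each $\beta_i-(1+\delta)m_Y$. If it finds an atom of positive value, rescale that atom and substitute it for $p_i$. When no test succeeds, return $P=(1+\delta)\sum_ip_i$.

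Each substitution multiplies the absolute determinant by more than $1+\delta$. In the coordinates $(g,m_Y,t)$, the determinant starts at no less than $D^{-d}/(2\epsilon)$ in absolute value. All basis vectors have norm at most $1+1/D+(G+1)/\vartheta$. By Hadamard's inequality there are $\tilde O(d/\delta)$ substitutions, each needing at most $N$ calls.

Suppose $P$ is returned, and let $m=m_Y(p^*)$. Then $\beta_i(p^*)\le(1+\delta)m$ for all $i$. Since $\sum_i\beta_i(p^*)=m$ and $p^*\ne0$, we have $m>0$. So $P-p^*/m$ is a nonnegative combination of atoms. Because $p^*+(0,\epsilon,0)\in\mathcal C$, we conclude that
$$m_Y(p^*)>0\quad\text{and}\quad P+\big(0,\ \epsilon/m_Y(p^*),\ 0\big)\in\mathcal C.\tag{16}$$
Property (16) is preserved by raising $Y$, by taking convex combinations of points $P$, and by adding elements of $\mathcal C$.

*Choosing the level.* Call $Y$ *high* if the routine finishes and its output $P$ has last coordinate at most $t^*$. Call it *low* otherwise. The level $b_0$ is low. At $b_0+2\epsilon$, every label has mass at least $\epsilon$, so that level is high. Bisection finds a low $Y'$ and a high $Y$ with $0<Y-Y'\le\vartheta$. Let $P$ be the output at $Y$.

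If $Y'$ returned a label, its mass at $Y$ is at most $2\vartheta$. Add to $P$ the multiple of that label which makes the last coordinate $t^*$. If $Y'$ returned a point $P'$, take the convex combination of $P$ and $P'$ whose last coordinate is $t^*$. Either way, we obtain a point $t^*(g,b,1)$ that satisfies (16) at $Y$ and has mass
$$t^*(Y-b)\le(1+\delta)N+2\vartheta t^*\le(1+2\delta)N.$$

Put $m=m_Y(p^*)=Y-r(0)+\epsilon$. For $\|u\|\le D$, property (16) gives
$$r(u)-g^Tu\ \ge\ b+\frac{\epsilon}{t^*m}\ \ge\ r(0)-\epsilon-\frac{(1+2\delta)\epsilon}N+m+\frac{\epsilon^2}{N^2m}.$$
The last two terms sum to at least $2\epsilon/N$, which proves the stated inequality. If $g\ne0$, evaluating it at $u=Dg/\|g\|$ gives the norm bound. □

**Corollary 5.2: Efficient online learning.** *Suppose a $(1,\epsilon)$-max is available within distance $D$ of $\mathcal W$, and that one can project onto $\mathcal W$. The projected subgradient method with the vectors of Theorem 5.1 and a stepsize tuned to $T$ satisfies, for all $u\in\mathcal W$,*
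$$\sum_{t=1}^T\big[r_t(w_t)-r_t(u)\big]\le\frac{d+1+2\delta}{d+2}\,\epsilon T+(GD+\epsilon)\sqrt T .$$
*With $\delta=1/4$ and a stepsize independent of $T$, its $1$-regret is at most $(d+2)(GD+\epsilon)^2/(2\epsilon)$ at all times.*

*Proof.* Let $G'=G+\epsilon/D$. With stepsize $\alpha$, the standard bound of (Zinkevich, 2003) is
$$\sum_tg_t^T(w_t-u)\le\frac{D^2}{2\alpha}+\frac{\alpha G'^2T}2 .$$
Add the error from Theorem 5.1 in each round. Take $\alpha=D/(G'\sqrt T)$ for the first claim and $\alpha=\epsilon/((d+2)G'^2)$ for the second. □

Two questions remain open: the logarithmic gaps between Theorems 3.2 and 4.1, and whether the guarantees of Theorem 4.1 can be attained in polynomial time.

## References

Abernethy, J., Bartlett, P., Rakhlin, A., & Tewari, A. (2008). Optimal strategies and minimax lower bounds for online convex games. *COLT*.

Awerbuch, B., & Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.

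Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*.

de Oliveira, W., Sagastizábal, C., & Lemaréchal, C. (2014). Convex proximal bundle methods in depth: a unified analysis for inexact oracles. *Mathematical Programming*.

Finley, T., & Joachims, T. (2008). Training structural SVMs when exact inference is intractable. *ICML*.

Grünbaum, B. (1963). Measures of symmetry for convex sets. *Proceedings of Symposia in Pure Mathematics, 7*.

Harvey, N., Liaw, C., Perkins, E., & Randhawa, S. (2020). Optimal anytime regret with two experts. arXiv:2002.08994.

Hellerstein, L., Lidbetter, T., & Pirutinsky, D. (2019). Solving zero-sum games using best-response oracles with applications to search games. *Operations Research*. arXiv:1704.02657.

Jasin, S. (2014). Reoptimization and self-adjusting price control for network revenue management. *Operations Research*.

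Kerger, P., Molinaro, M., Jiang, H., & Basu, A. (2024). A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. *ICML*.

Kiwiel, K. (2006). A proximal bundle method with approximate subgradient linearizations. *SIAM Journal on Optimization*.

Nedić, A., & Bertsekas, D. (2010). The effect of deterministic noise in subgradient methods. *Mathematical Programming*.

Ratliff, N., Bagnell, J. A., & Zinkevich, M. (2007). (Online) subgradient methods for structured prediction. *AISTATS*.

Schneider, R. (2009). Stability for some extremal properties of the simplex. *Journal of Geometry*.

Shmoys, D., & Swamy, C. (2004). Stochastic optimization is (almost) as easy as deterministic optimization. *FOCS*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
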